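# Acting on Forecasts in Delayed Environments: An Exact Separation Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for an execution delay of $m$ steps split the agent in two. A model forecasts the state in which the next action will be executed, and a controller acts on that forecast. This separation is lossless for linear-quadratic systems. We determine its exact worst-case cost in finite Markov Decision Processes (MDPs).

In every MDP, some controller that reads the forecast and commits to $m$ actions does at least as well as every policy with delay $2m-1$. This bound cannot be lowered. There are MDPs in which an agent with delay $2m-2$ collects almost all the reward, while every controller fed with exact forecasts collects almost none, even with unlimited memory. Commitment has a sharp threshold: a memoryless controller that commits to fewer than $m$ actions has no guarantee against any finite delay. Nevertheless, every MDP has a single non-stationary controller, independent of $m$ and without commitment, whose average reward becomes optimal as $m$ grows.

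## 1 Introduction

An agent whose actions take effect $m$ steps late must choose them for a state it has not seen. Appending the pending actions to the observed state solves this problem, but multiplies the state space by $|\mathcal A|^m$ (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003). The common alternative is to run a model through the pending actions and act on its forecast. This is the Smith predictor (Smith, 1957), and it is optimal for linear-quadratic-Gaussian systems (Kleinman, 1969).

Derman, Dalal and Mannor (2021) use this design in their Delayed-Q algorithm. They forecast a single state and leave probabilistic forecasts for future work. We ask how good the design can be when the forecast is the exact distribution and the controller is the best possible.

We measure the answer in steps of delay. The *effective delay* of a class of policies is the smallest $M$ such that, in every MDP, the class matches the best unrestricted policy with delay $M$. Comparing returns at equal delays would be uninformative, because the worst-case loss turns out to be the entire reward.

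**Related works.** Walsh et al. (2009), Derman et al. (2021) and Valensi et al. (2024) act on predicted states. Agarwal & Aggarwal (2021), Liotet et al. (2021) and Karamzade et al. (2024) use predicted distributions or latent models. Existing performance bounds depend on additional structure, such as nearly deterministic transitions (Walsh et al., 2009) or Lipschitz dynamics (Liotet et al., 2022). The closest result to ours is that acting on the forecast distribution can be suboptimal (Liotet et al., 2021; see also Liotet, 2023). Regret bounds for delayed MDPs use the augmented state (Chen et al., 2023; Lee & Jamieson, 2026).

Committing to several actions is known as action chunking, and is used to hide inference latency (Black et al., 2025). Zhu et al. (2026) bound its loss under delay in terms of an assumed optimality gap. Our upper bound is a short application of a familiar device, grouping time into blocks (Guha et al., 2010; Holtmann et al., 2012). The main work is in the matching lower bounds and the limit theorem.

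**Contributions.**

1. Acting on forecasts has effective delay exactly $2m-1$, even with unlimited memory (Thms. 4.1 and 5.1).
2. Acting on the current forecast and committing to $k$ actions has effective delay $m+k-1$ if $k\ge m$, and infinite effective delay if $k<m$ (Thms. 4.1 and 5.2).
3. In every finite MDP, one deterministic controller that acts on the current forecast attains, at every delay, the long-delay limit of the optimal average reward (Thm. 6.1).
4. Markov policies have infinite effective delay. In particular, the sufficiency theorem of Derman et al. (2021) is false (Prop. 3.1).

## 2 Preliminaries: Delayed MDPs and Forecasts

An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, transition matrices $P_a$, rewards $r(s,a)\in[0,1]$, and an initial distribution $\mu$. For a word $w=w_0\cdots w_{j-1}$ of actions, let $P_w=P_{w_0}\cdots P_{w_{j-1}}$. Distributions are row vectors, and $e_s$ is the point mass at $s$.

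Let $a_t$ be the action *executed* at time $t$, and let $\omega$ be the agent's private randomness. Put $\mathcal F_u=\sigma(\omega,s_0,\dots,s_u)$, with $\mathcal F_u=\sigma(\omega)$ for $u<0$. A policy has *delay $m$* if every $a_t$ is $\mathcal F_{t-m}$-measurable. Thus the agent also chooses its initial queue, which makes different delays comparable. The return is

$$
v^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)\quad(\gamma<1),\qquad
v^\pi=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r(s_t,a_t)\quad(\gamma=1).
$$

The second quantity is called the *gain*. Let $v_m^*$ be the optimal return with delay $m$. It is non-increasing in $m$. The *$m$-augmented MDP* is the undelayed MDP with state $(s_t,a_t,\dots,a_{t+m-1})$ and action $a_{t+m}$.

We use one standard fact (Puterman, 2014, Thm. 5.5.1, Thm. 6.2.10 and Sec. 9.1). In a finite undelayed MDP, some stationary deterministic policy is optimal from every state among all nonanticipating randomized policies. For $\gamma=1$, this holds even when the competitors are evaluated with $\limsup$.

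For $m\ge1$, the *forecast* available when $a_t$ is chosen is

$$
b_t=\mathbb P(s_t\in\cdot\mid\mathcal F_{t-m})=
\begin{cases}
\mu P_{a_0\cdots a_{t-1}},&t<m,\\
e_{s_{t-m}}P_{a_{t-m}\cdots a_{t-1}},&t\ge m.
\end{cases}
$$

**Definition 2.1.** A *forecast policy* chooses $a_t$ as a function of $(\omega,b_0,\dots,b_t)$. It is *$k$-committed* if, for every $j$, the word $a_{jk}\cdots a_{jk+k-1}$ is a function of $(j,\omega,b_{jk})$ alone. These classes are denoted $\Pi_m^{\mathrm F}$ and $\Pi_m^{\mathrm F,k}$.

The class $\Pi_m^{\mathrm F}$ contains every controller, recurrent or not, that receives samples or statistics of the forecast. The class $\Pi_m^{\mathrm F,1}$ consists of the memoryless controllers that decide afresh at every step.

**Definition 2.2.** The *effective delay* $D(\Pi)$ is the least $M$ such that $\sup_{\pi\in\Pi}v^\pi\ge v_M^*$ for every MDP and every $\gamma\in[0,1]$. It is $\infty$ if there is no such $M$.

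In all examples, the reward is $1$ in an absorbing state WIN and $0$ elsewhere, and LOSE is also absorbing. A variable *drawn at time $t$* is generated in the transition into $s_t$.

## 3 Markov Policies: A Degradation Example

A Markov policy chooses $a_{t+m}$ from $t$ and $s_t$. If such policies were optimal, forecasts would be unnecessary.

**Example 3.1.** Fix $m\le M$ and $T=M+1$. The state contains the time. A fair bit $i$ is drawn at time $1$ and stored in the state. At time $T$ it is erased with probability $1/2$. The action $a_{T+m-1}\in\{0,1\}$ is recorded in the next state. The agent wins if $a_{T+m}=a_{T+m-1}$ and, in case the bit was not erased, both equal $i$. Otherwise it loses.

**Proposition 3.1.** *In Example 3.1, a policy with delay $M$ wins surely, while a Markov policy with delay $m\ge1$ wins with probability at most $3/4$.*

*Proof.* The first policy plays $i$ twice. A Markov policy is a mixture of deterministic ones, so consider a deterministic one. It plays $a_{T+m-1}=f(i)$ for some function $f$. After an erasure, it plays $a_{T+m}=c$ for some constant $c$. When $i\ne c$, winning requires $f(i)=i$ without an erasure and $f(i)=c$ with one. One of these must fail. ∎

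Derman et al. (2021, Thm. 5.1) assert that Markov policies reproduce the process distribution of every policy. Their proof treats the executed action as independent of the current state, although both depend on earlier states. Prop. 3.1 shows that the conclusion fails.

## 4 The Commitment Approach

Forecasts need not evolve as a controlled Markov chain from one step to the next. They do so when read at intervals of at least $m$ steps.

**Theorem 4.1 (Separation).** *Let $k\ge m\ge1$. For every MDP and $\gamma\in[0,1]$, there is a map $d$ from forecasts to $\mathcal A^k$ such that the policy $a_{jk}\cdots a_{jk+k-1}=d(b_{jk})$ has return at least $v^*_{m+k-1}$.*

The proof is in Appx. A. Taking $k=m$ gives $D(\Pi_m^{\mathrm F})\le2m-1$.

**Remark 4.1.** For $k$-committed policies, the bound $m+k-1$ is exact. Draw a fair bit at time $k-m+1$, keep it in the state, and require the agent to name it at time $2k-1$. Delay $m+k-2$ suffices to win, but a $k$-committed policy must guess. For $m=k=1$, every policy with delay $1$ must guess.

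## 5 The Cost of Forecasting: Matching Lower Bounds

The factor of two might seem to come from ignoring the forecasts inside a block. In fact, no use of those forecasts removes it.

**Theorem 5.1 (The delay doubles).** *Let $m\le M\le2m-2$ and $\varepsilon\in(0,1)$. There is an MDP in which, for $\gamma=1$ and all $\gamma$ sufficiently close to $1$,*

$$
v_M^*\ge1-\varepsilon\qquad\text{and}\qquad v^\pi\le\varepsilon\quad\text{for all }\pi\in\Pi_m^{\mathrm F}.
$$

*If $M\le(2-\delta)m$, then $O_{\delta,\varepsilon}(m)$ states and a horizon $1/(1-\gamma)=O_{\delta,\varepsilon}(m)$ suffice.*

The proof is in Appx. B. A forecast describes the future state, but does not say *when* the uncertainty about it will be resolved. Our MDP contains a secret and a chain of short-lived flags. The last flag determines whether the secret can be learned in time. Each earlier flag determines whether the forecasts will reveal the later ones in time. A slower agent that sees the states simply reads the flags. The idea of nesting predictions of predictions goes back to Hoover & Keisler (1984).

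The next result shows that the condition $k\ge m$ in Thm. 4.1 cannot be relaxed by even one step.

**Theorem 5.2 (Short commitments fail).** *Let $1\le k<m\le M$ and $\varepsilon\in(0,1)$. There is an MDP in which, for $\gamma=1$ and all $\gamma$ sufficiently close to $1$,*

$$
v_M^*\ge1-\varepsilon\qquad\text{and}\qquad v^\pi\le\varepsilon\quad\text{for all }\pi\in\Pi_m^{\mathrm F,k}.
$$

*If $M\le Cm$, then $O_{C,\varepsilon}(m)$ states and a horizon $O_{C,\varepsilon}(m)$ suffice.*

The proof is in Appx. C. A secret must be kept intact until the agent can see it. It is repeatedly hidden in a random line, as in the scheme of Shamir (1979). As long as the secret is unknown, the forecast gives no hint of which action preserves it.

**Corollary 5.1.** *For all $m,k\ge1$,*

$$
D(\Pi_m^{\mathrm F})=2m-1,\qquad
D(\Pi_m^{\mathrm F,k})=\begin{cases}m+k-1,&k\ge m,\\ \infty,&k<m.\end{cases}
$$

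Thus committing to exactly $m$ actions is worst-case optimal among all ways of using forecasts.

## 6 Long Delays: One Policy for All

The MDP in Thm. 5.2 depends on $M$. We now fix the MDP, take $\gamma=1$, and put $v_\infty^*=\lim_M v_M^*$. This limit can far exceed the best open-loop gain. For example, an agent that may wait before naming a stored random symbol wins at every finite delay.

**Theorem 6.1 (Asymptotic separation).** *For every finite MDP, there is one sequence of deterministic maps $d_t:\Delta_{\mathcal S}\to\mathcal A$ such that, for every $m\ge1$, the policy $a_t=d_t(b_t)$ has gain at least $v_\infty^*$. In particular, its loss relative to $v_m^*$ tends to zero as $m\to\infty$.*

No mixing or communication assumption is needed. The controller does not know $m$, since the delay enters only through the forecast. By Thm. 5.2, for $m\ge2$ the benchmark cannot be replaced by $v_M^*$ for any finite $M$ that is independent of the MDP.

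The proof is in Appx. D. The limiting gain is a convex function of the forecast, and the controller uses only actions that preserve it. Preserving a value does not by itself collect it. The key step shows that these actions always lead to an open-loop continuation that does. The clock then lets the controller follow that continuation without remembering it. Invariant measures play a related role in POMDP theory (Venel & Ziliotto, 2016; Chatterjee et al., 2022).

## 7 A New Algorithm: Committed Delayed-Q

For $\gamma<1$, Thm. 4.1 suggests two changes to Delayed-Q. Actions are replaced by words of length $m$, and the maximum in the Bellman equation moves outside the expectation.

Let $R(s,w)$ be $(1-\gamma)$ times the expected discounted reward of executing $w\in\mathcal A^m$ from $s$. Let $q$ be the unique solution of the contraction equation

$$
q(s,w)=R(s,w)+\gamma^m\max_{w'\in\mathcal A^m}\sum_{s'}P_w(s,s')\,q(s',w').\tag{1}
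$$

**Algorithm description.** Every $m$ steps, simulate the pending actions $K$ times independently. This gives samples $\hat s^1,\dots,\hat s^K$ from the forecast. Commit to a word maximizing $\sum_i q(\hat s^i,w)$.

**Proposition 7.1.** *The return of this policy is at least*

$$
v^*_{2m-1}-\frac1{1-\gamma^m}\sqrt{\frac{m\log|\mathcal A|}{2K}}.
$$

The required number of simulations does not depend on $|\mathcal S|$. The proof is in Appx. A.

## 8 Discussion

Separating forecasting from control costs exactly $m-1$ additional steps of delay in the worst case. A commitment of $m$ actions attains this bound, while shorter commitments without memory have no such guarantee.

These results concern information, not computation. Solving (1) exactly still involves $|\mathcal A|^m$ words, and the proof of Thm. 6.1 gives no algorithm. The lower bounds use MDPs in which different histories have identical forecasts, and do not show that frequent replanning is harmful in typical tasks. We leave open the effective delay of $\Pi_m^{\mathrm F,1}$ when the number of states and the accuracy are bounded.

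# Appendix

## A The Commitment Approach

### A.1 Proof of Theorem 4.1

Call a policy *sampled* if each word $W_j=a_{jk}\cdots a_{jk+k-1}$ is $\mathcal F_{jk-m}$-measurable. Sampled policies have delay $m$. Every policy with delay $m+k-1$ is sampled.

Fix a sampled policy and condition on $\mathcal F_{jk-m}$. The state $s_{jk}$ has law $b_{jk}$, and the next $k$ transitions use the known word $W_j$. The expected reward of the block therefore depends only on $(b_{jk},W_j)$.

Since $k\ge m$, we can split $W_j=W'W''$ with $|W''|=m$. Then

$$
b_{(j+1)k}=e_{s'}P_{W''},\qquad\text{where } s'=s_{(j+1)k-m}\sim b_{jk}P_{W'}.
$$

So the conditional law of the next forecast also depends only on $(b_{jk},W_j)$.

Sampled policies thus control an undelayed *block MDP*. Its finite state space is $\{\mu\}\cup\{e_sP_u:s\in\mathcal S,\ u\in\mathcal A^m\}$, its action set is $\mathcal A^k$, and its discount factor is $\gamma^k$. An optimal stationary deterministic policy $d$ of this MDP does at least as well as every sampled policy. ∎

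### A.2 Proof of Proposition 7.1

Take $k=m$ and put $Q(b,w)=\sum_s b(s)q(s,w)$. In the block MDP, action $w$ moves $b$ to $e_sP_w$ with probability $b(s)$. By (1), $Q$ solves its Bellman optimality equation. Also $q\in[0,1]$.

Let $\hat Q$ be the empirical average of $q$ over the samples, and let $\hat w$ maximize it. Since $\hat Q$ is unbiased, Hoeffding's maximal inequality gives

$$
\max_wQ(b,w)-\mathbb E\,Q(b,\hat w)\le\mathbb E\max_w\big(\hat Q(w)-Q(b,w)\big)\le\sqrt{\frac{m\log|\mathcal A|}{2K}}.
$$

The loss in the block MDP is the sum of these expected gaps with weights $\gamma^{jm}$. Its optimal value is at least $v^*_{2m-1}$. ∎

## B Proof of Theorem 5.1

Set

$$
\eta=\varepsilon/3,\quad h=2m-1-M,\quad n=\lceil m/h\rceil-1,\quad p=\eta^2/n,\quad c_j=p^{\,n-j+1}/\eta,\quad N=\lceil1/\eta\rceil+1.
$$

Then $1\le h<m$, $n\ge1$, and $m-h\le nh<m$. Also $p\le1/2$, and $c_j\le1$ for $1\le j\le n$.

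**The MDP.** The actions are $1,\dots,N$. Play proceeds in rounds, each with times $0,\dots,m+M$. The state records the time within the round and whether the round is *running* or *stopped*. Each round starts running, and the following rules apply.

1. For $j=1,\dots,n$, *flag* $j$ is drawn at time $jh$. It is good with probability $p$ and bad otherwise. It is part of the state exactly at times $jh,\dots,jh+m-1$.
2. A uniform *secret* in $\{1,\dots,N\}$ is drawn at time $m$ and stored for the rest of the round. It is redrawn at time $jh+m$ if flag $j$ is bad.
3. *Decision* $j$ occurs at time $jh+M$. In a running round, action $1$ means *continue*, and leads to LOSE with probability $c_j$. Any other action stops the round.
4. At time $m+M$, a running round ends in WIN if the action equals the secret, and in LOSE otherwise. A stopped round is followed by a new round.

All draws are independent, and actions have no other effect. There are $O(m2^nN)$ states.

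**The policy with delay $M$.** At decision $j$, it has seen flags $1,\dots,j$, and it continues if and only if they are all good. At time $m+M$, it names the secret drawn at time $m$. It can lose only at a decision, so its probability of losing in a round is at most

$$
\sum_{j=1}^n p^jc_j=np^{n+1}/\eta=\eta p^n.
$$

A round ends in absorption with probability at least $p^n$. The policy therefore wins with probability at least $1-\eta$, and its expected absorption time is at most $3m/p^n$. Its return is at least $1-2\eta$ whenever $1-\gamma\le\eta p^n/(3m)$.

**Forecast policies.** Condition on $\omega$ and on the history up to the start of a round. Let $B$ be the index of the last bad flag, with $B=0$ if all flags are good.

*Claim. At every time $t<Bh+2m$ of the round, the forecast is a fixed function of the preceding actions.*

For $t<m$, this holds because the observed state belongs to the conditioning history. For $t\ge m$, we have $t-m\le M$, so $s_{t-m}$ precedes all decisions of the round. The probabilities of being running, stopped or in LOSE at time $t$ are therefore determined by the actions.

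Every flag present at time $t$ was drawn after time $t-m$ and has not yet affected the secret. These flags have their prior law.

It remains to consider the secret. If $t<2m$, it was drawn after time $t-m$. If $2m\le t<Bh+2m$, then $s_{t-m}$ contains the bad flag $B$, which forces a redraw at time $Bh+m\in(t-m,t]$. In both cases, its conditional law is uniform and independent of the other components. This proves the claim.

By induction, there is one fixed action sequence that the policy follows at all times $t<Bh+2m$, whatever the value of $B$. Decision $j$ occurs at time $(j-1)h+2m-1$, so it follows this sequence whenever $B\ge j-1$. If $B=n$, the final guess also follows it, because $nh+m>M$.

Let $j^*$ be the number of initial decisions at which the fixed sequence continues. If $j^*=0$, the round cannot be won. Otherwise, there are only two ways to win.

- The first requires $B\le j^*-1$. This has probability $p^{n-j^*+1}=\eta c_{j^*}$.
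- The second requires $j^*=B=n$ and a correct guess. The secret is then redrawn after time $M$, so the guess is correct with conditional probability $1/N$.

When $B=n$, the policy continues through decision $j^*$. It therefore loses the round with probability at least $(1-p)c_{j^*}\ge c_{j^*}/2$. Consequently, in every round,

$$
\mathbb P(\text{win})\le\Big(2\eta+\frac1{N-1}\Big)\mathbb P(\text{lose})\le\varepsilon\,\mathbb P(\text{lose}).
$$

Summing over rounds bounds the total winning probability, and hence the return, by $\varepsilon$.

Finally, if $M\le(2-\delta)m$, then $h\ge\max\{1,\delta m-1\}\ge\delta m/2$. Hence $n\le2/\delta$, which gives the bounds on size and horizon. ∎

## C Proof of Theorem 5.2

Let $\ell$ be the largest multiple of $k$ below $m$, so that $m/2\le\ell<m$. Put $n=\lceil M/\ell\rceil$ and $t_j=(n+j)\ell$ for $0\le j\le n+1$. Let $N$ be the least prime with $N\ge(n+1)/\varepsilon$. The action set is the field $\mathbb F_N$.

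**The MDP.** The state contains the time. Independent uniform keys $i_1,\dots,i_n\in\mathbb F_N$ are drawn at time $1$. Key $i_j$ stays in the state until time $t_j-1$. A uniform secret $x_0$ is drawn and stored at time $t_0$.

At time $t_j$, for $1\le j\le n$, a uniform $z_j$ is drawn. The state then holds the two coefficients of the affine function

$$
y_j(a)=x_{j-1}+z_j(a-i_j),
$$

and no longer holds $x_{j-1}$ or $i_j$. The action at time $t_j$ replaces this function by the new secret $x_j=y_j(a_{t_j})$. At time $t_{n+1}$, the agent wins if it plays $x_n$, and loses otherwise. There are $O(t_{n+1}N^{n+2})$ states.

**The policy with delay $M$.** Since $t_1-M\ge1$, it knows the keys in time to play $a_{t_j}=i_j$. This gives $x_n=x_0$. Since $t_{n+1}-M\ge t_0$, it also knows $x_0$ in time. Its return is at least $1-\varepsilon$ whenever $1-\gamma\le\varepsilon/(t_{n+1}+1)$.

**Committed policies.** Fix $\omega$. Since $t_j$ is a multiple of $k$, the action $a_{t_j}$ is a function of $b_{t_j}$.

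Suppose that $j=1$, or that $a_{t_{j-1}}\ne i_{j-1}$. Because $t_{j-1}>t_j-m$, the secret $x_{j-1}$ is uniform given $\mathcal F_{t_j-m}$. For $j\le n$, the function $y_j$ is then uniform over all affine functions, whatever $i_j$ is. The forecast $b_{t_j}$ therefore equals a distribution $\beta_j$ that depends only on $i_{j+1},\dots,i_n$.

Let $\alpha_j$ be the action that the policy would play at time $t_j$ on input $\beta_j$. It is independent of $i_j$. So the event $E=\{\alpha_j\ne i_j\text{ for all }j\le n\}$ has probability at least $1-n/N$.

On $E$, induction gives $a_{t_j}=\alpha_j$ for every $j\le n$, and $x_n$ is uniform given $\mathcal F_{t_{n+1}-m}$. Both $E$ and the final guess are measurable with respect to that σ-field. The winning probability is thus at most $(n+1)/N\le\varepsilon$.

If $M\le Cm$, then $n\le2C+1$, which gives the bounds on size and horizon. ∎

## D Proof of Theorem 6.1

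### D.1 The limiting gain

Let $G_M(s,w)$ be the optimal gain of the $M$-augmented MDP. The optimal gain with delay $M$ from an initial distribution $b$ is

$$
g_M(b)=\max_{w\in\mathcal A^M}\sum_s b(s)G_M(s,w).
$$

These functions are convex, 1-Lipschitz in the $\ell_1$ norm, and non-increasing in $M$. They therefore converge uniformly to a convex function $g$, with $g(\mu)=v_\infty^*$. An open-loop action sequence is admissible at every delay, so its gain from $b$ is at most $g(b)$.

**Lemma D.1.** *Consider a deterministic policy with delay $M$, and let $-1\le u<t<u+M$. Its gain conditional on $\mathcal F_u$ is at most $g_{M-(t-u)}\big(\mathbb P(s_t\in\cdot\mid\mathcal F_u)\big)$.*

*Proof.* Put $M'=M-(t-u)$. The word $w=a_t\cdots a_{t+M'-1}$ is $\mathcal F_u$-measurable. From time $t$ on, the policy is admissible in the $M'$-augmented MDP. Its upper gain given $\mathcal F_t$ is thus at most $G_{M'}(s_t,w)$. Now average over $s_t$. ∎

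Taking $u=-1$ and $t=1$ gives $g_M(b)\le\max_a g_{M-2}(bP_a)$. Playing $a$ and then starting afresh gives $g_M(b)\ge g_M(bP_a)$. In the limit,

$$
g(b)=\max_a g(bP_a).\tag{2}
$$

Call $a$ *greedy* at $b$ if it attains this maximum. We have $\mathbb E[b_{t+1}\mid\mathcal F_{t-m}]=b_tP_{a_t}$. By convexity, $g(b_t)$ is therefore a submartingale under any policy that uses only greedy actions.

### D.2 Greedy actions lead to open-loop continuations

Let $Z\subseteq\mathcal S$ be nonempty, and let $w$ be an infinite word. Write $Z_j$ for the set of states reachable from $Z$ under $w_0\cdots w_{j-1}$. Call $(Z,w)$ a *track of level $c$* if, for every $j$ and every $s\in Z_j$, the expected average reward of $w_jw_{j+1}\cdots$ from $s$ converges to $c$. In that case,

$$
\operatorname{supp}b\subseteq Z_j\quad\Longrightarrow\quad g(b)\ge c.\tag{3}
$$

Fix $m$. For $x=(s,w)\in\mathcal S\times\mathcal A^m$, put $b(x)=e_sP_w$. The *greedy graph* has an edge from $x$ to $(s',w_1\cdots w_{m-1}a)$ whenever $P_{w_0}(s,s')>0$ and $a$ is greedy at $b(x)$. For $t\ge m$, write $x_t=(s_{t-m},a_{t-m}\cdots a_{t-1})$, so that $b_t=b(x_t)$.

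**Lemma D.2.** *Every closed strongly connected component $C$ of the greedy graph contains a vertex $x$ such that $\operatorname{supp}b(x)$ starts a track of level $g(b(x))$.*

*Proof.* Let $c$ be the maximum of $g(b(x))$ over $C$. By the submartingale inequality, all successors of a maximizer are maximizers. Hence $g(b(x))=c$ throughout $C$. By finiteness, there is $\kappa>0$ such that $g(b(x)P_a)\le c-\kappa$ for all $x\in C$ and all non-greedy $a$.

*Step 1: optimal policies with a much longer delay rarely leave $C$.* Take $M>m+1$ and put $\delta_M=\|g_{M-m-1}-g\|_\infty$. Choose $(s,w)\in C$. Start at $s$ and play $w$. Then run an optimal delay-$M$ policy for the distribution $e_sP_w$ that is stationary in the $M$-augmented MDP.

This generates a finite Markov chain, so the average reward converges almost surely to some $\bar R$. Moreover, $\mathbb E\bar R=g_M(e_sP_w)\ge c$.

Let $\tau$ be the first time $t\ge m$ at which $a_t$ is not greedy at $b_t$. It is a stopping time for $(\mathcal F_{t-m})$, and $x_t\in C$ for $m\le t\le\tau$. By Lemma D.1, the martingale $X_t=\mathbb E[\bar R\mid\mathcal F_{t-m}]$ satisfies

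$$
X_t\le g(b_tP_{a_t})+\delta_M.
$$

Optional stopping gives $c\le c+\delta_M-\kappa\,\mathbb P(\tau\le t)$ for every $t\ge m$. Thus $\mathbb P(\tau<\infty)\le\delta_M/\kappa$.

The $M$-augmented chain almost surely enters a recurrent class and visits all of its states. For large $M$, there is therefore a recurrent class with gain at least $c-\delta_M/\kappa$ whose states all lie in $C$ once their queues are truncated to length $m$.

*Step 2: pass to the limit.* Let $\nu_M$ be the law of $(s_0,a_0a_1\cdots)$ when this class is run in stationarity. Let $\nu$ be a weak limit point of $(\nu_M)$ on the compact space $\mathcal S\times\mathcal A^{\mathbb N}$. Then $\int r(s,w_0)\,d\nu\ge c$, and $(s,w_0\cdots w_{m-1})\in C$ holds $\nu$-almost surely.

Consider the open-loop kernel that sends $(s,w)$ to $(s',w_1w_2\cdots)$ with probability $P_{w_0}(s,s')$. Under $\nu_M$, the first $M$ actions are fixed before $s_1$ is drawn. So $\nu_M$ satisfies the invariance identity for this kernel on every test function that depends on the state and the first $M-1$ letters. It follows that $\nu$ is invariant.

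*Step 3: extract a track.* By Birkhoff's theorem and bounded convergence, the expected average reward of $w$ from $s$ converges for $\nu$-almost every $(s,w)$. The limit has integral at least $c$. It is also at most $g(e_sP_{w_0\cdots w_{m-1}})=c$. Hence it equals $c$ almost everywhere.

By invariance, for almost every $(s,w)$, the same holds at every point reachable from $(s,w)$ with positive probability. Choose such a pair with $x=(s,w_0\cdots w_{m-1})\in C$. Then $(\operatorname{supp}b(x),\,w_mw_{m+1}\cdots)$ is a track of level $c$. ∎

### D.3 The controller

For each set $Z$ that starts a track of maximal level among all tracks from $Z$, fix one such track. Denote its word by $w^Z$, its level by $c_Z$, and its reachable sets by $Z_j$. These choices do not depend on $m$. By (3), the track in Lemma D.2 has maximal level, so its starting set is among those chosen.

Call a pair $(u,Z)$ *valid* at time $t$ and forecast $b$ if

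$$
0\le u\le t,\qquad \operatorname{supp}b\subseteq Z_{t-u},\qquad c_Z=g(b).
$$

Order the pairs first by $u$ and then by a fixed order on sets. Also take an ordering $\prec_t$ of $\mathcal A$ for each $t$. Define $d_t(b)$ as follows.

- If a valid pair exists, select the first one and play $w^Z_{t-u}$.
- Otherwise, play the first greedy action under $\prec_t$.

By (2) and (3), the first case also gives a greedy action.

**Choosing the orderings.** Draw them independently and uniformly, and fix $m$. From every vertex of the greedy graph, a path of bounded length leads to a vertex given by Lemma D.2. At that vertex, the pair $(t,\operatorname{supp}b(x))$ is valid at every time $t$.

With probability bounded away from zero, the process follows this path or meets a valid pair earlier. So valid pairs occur at infinitely many times, almost surely. There are countably many delays, so by Fubini's theorem one deterministic sequence of orderings has this property for all $m$. Fix that sequence.

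**The gain.** Fix $m$. The submartingale $g(b_t)$ takes finitely many values, so it is almost surely eventually constant. After that time, a selected pair remains valid at the next step, because $\operatorname{supp}b_{t+1}\subseteq\operatorname{supp}(b_tP_{a_t})$. The selection can then move only to earlier pairs, of which there are finitely many. It is therefore eventually constant.

Let $E_T$ be the event that the same pair is selected at all times $t\ge T$. We have shown that $\mathbb P(E_T)\to1$.

Consider the modified policy which, if a pair is selected at time $T$, follows that track forever. Its gain is at least

$$
\mathbb E\big[g(b_T)\,\mathbf 1\{\text{a pair is selected at }T\}\big]\ge g(\mu)-\mathbb P(E_T^c).
$$

The two policies can be coupled so that their trajectories agree on $E_T$. The gain of $(d_t)$ is therefore at least $g(\mu)-2\,\mathbb P(E_T^c)$. Letting $T\to\infty$ gives the bound $g(\mu)=v_\infty^*$. ∎
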